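# On the trade-off between storage and speed in outer approximation methods with inexact cuts

Claude

*Autonomous unpublished manuscript*

**Abstract:** An outer approximation method can converge while keeping only one cut, but it is then slow. This paper determines how much speed additional storage can buy when each cut may have a fixed relative error in its depth. The method sees only the cuts, and the errors are chosen adversarially. Suppose that a 1-Lipschitz convex inequality in $n$ variables, solvable in the unit ball, is to be solved to accuracy $2^{-L}$ with $snL$ bits, the space occupied by about $s$ cuts. Let $n\log^2n\le L\le n^{O(1)}$, and let $s$ lie between a large constant and a small multiple of $n/\log^3n$. We show that the least number of cuts that must be generated is $2^{\sqrt{n/s}}$, up to logarithmic factors in the exponent. The upper bound is attained by a new randomized recursive method, and the lower bound holds for all randomized methods. We count cuts and the storage kept between cuts, but not arithmetic.

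**Keywords:** Outer approximation, inexact cut, convex program, limited memory, oracle complexity.

## 1. Introduction

Outer approximation methods replace a convex constraint $g(x)\le0$ by affine inequalities, called cuts, that are generated one at a time. Kelley's method [10] keeps every cut, and the deletion rules of Eaves and Zangwill [7] leave the number of retained cuts unbounded. Fukushima [8] showed that one cut suffices for convergence once a proximity term is added to the objective function. He also allowed inexact cuts: the cut made at $x$ may underestimate $g(x)$ by $\beta g(x)$, for a fixed $\beta<1$. He remarked that keeping some old cuts might increase the speed, but his analysis does not say by how much.

The two extreme cases are well understood. Write the accuracy as $2^{-L}$. With room for a few cuts, the subgradient method needs $2^{O(L)}$ steps. With room for about $n$ cuts, the ellipsoid method needs polynomially many. Woodworth and Srebro [16] asked what happens in between. Blanchard, Zhang and Jaillet [2] gave a recursive method that uses $O(n^2L/P)$ bits and $(CnL/P)^P$ cuts. With room for $s$ cuts its exponent is $n/s$. Lower bounds for exact subgradients are found in [4,11,12]. For separation oracles, whose cuts may be arbitrarily shallow, Blanchard [1] proved that, when $L\le n^{o(1)}$, methods with $n^{1+\delta}$ bits need a power of $2^L$ cuts. Here $\delta<1$ for deterministic methods and $\delta<1/4$ for randomized ones. Yu and Blanchard [17] study that feasibility problem at high accuracy.

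The purpose of this paper is to find the correct exponent for cuts with a relative error $\beta$. It is $\sqrt{n/s}$. More precisely, with absolute constants $c,C>0$, we prove the following.

- Let $\beta\le1-1/n$, $L\ge\log n$ and $1\le P\le c\sqrt n$. Then $(nL)^{O(P)}$ cuts suffice with $O(n^2L/P^2+(n^2/P+nP^2)\log nL)$ bits (Theorem 2.3).
- Let $\beta>0$, $C\log n\le P\le c\sqrt n$ and $L\ge CP\log(n/\beta)\log n$. Then every method with $cn^2L/(P^2\log P)$ bits needs more than $2^{P/10}$ cuts (Theorem 4.4).

In particular, for fixed $\beta\in(0,1)$ and $n\log^2n\le L\le n^{O(1)}$, a method with room for a sufficiently large constant number of cuts must generate $2^{n^{1/2+o(1)}}$ of them, and this many suffice. The lower bound uses the freedom to choose the errors anew at every step. We do not claim it for methods that are also told the exact value $g(x)$.

The method of [2] eliminates a block of variables at each level of its recursion, and it stores each block to full precision. Our method has a second move, which multiplies the weight of a proximity term by about $2^{L/P}$. We show that one of the two moves can always be carried out with only about $L/P$ bits per stored matrix entry. This gains the second factor $P$. The method also uses shallow cuts [9], the relaxation step of Polyak [15], and a sampling argument of Newman's type [13].

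For the lower bound we take the use of nearly orthogonal queries from [11] and the layered instance from [1]. The count of memory states follows Borodin and Cook [3], and the final recursion resembles the pebbling argument of [14]. The new points are that the answers have a guaranteed depth, and that the storage requirements of different layers add up.

Section 2 states the method and bounds its complexity, given certain elimination procedures. Section 3 constructs these procedures. Section 4 proves the lower bound and compares the two bounds.

## 2. Basic algorithm and its complexity

We consider the problem

$$\text{find } x\in\mathbb R^n \text{ with } g(x)\le\varepsilon=2^{-L},\tag{P}$$

where $g:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz, and $g(x^*)\le0$ for some $\|x^*\|\le1$. The function is fixed in advance and is accessible only through queries. Put $\kappa=1/(1-\beta)$.

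**Condition C.** The answer to a query $x\in\mathbb R^n$ is an affine function $h$ such that $h\le g$ on $\mathbb R^n$, and $h(x)\ge g(x)/\kappa$ if $g(x)>0$.

These are the cuts of [8, Algorithm 3.2]. Subject to Condition C, an answer may depend on all earlier queries. As in [16], an *$M$-bit method* keeps $M$ bits between queries. It computes the next query from these bits. It then computes its new state, or its output, from these bits, the answer and coin tosses. These computations are arbitrary measurable maps.

Maximizing a linear function $\langle a,x\rangle$, $\|a\|\le1$, subject to $g(x)\le0$ and $\|x\|\le1$ reduces to (P). One applies bisection on $\tau$ to $\max\{g(x),\tau-\langle a,x\rangle,\|x\|-1\}$. We therefore treat only (P).

Logarithms are to base two, and "poly" denotes a quantity bounded by a fixed power of $nL$. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $\nabla_Vh=\Pi_V\nabla h$. In Sections 2 and 3 we assume $1\le\kappa\le n$, $L\ge\log n$ and $1\le P\le c\sqrt n$, with $P$ an integer and $c$ small. We put

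$$m=\lceil n/P\rceil,\quad \ell=\lceil L/P\rceil,\quad \sigma=4n,\quad \gamma=\frac1{16n},\quad \theta=\frac\varepsilon\kappa,\quad \alpha=\tfrac12(nL)^{-3}.$$

The method stops and outputs $x$ as soon as an answer has $h(x)\le\theta$, since then $g(x)\le\varepsilon$. Until that happens, the function $f=\max\{g,\theta\}$ satisfies $h\le f$ and $h(x)\ge f(x)/\kappa$ for every answer. Note that $f(z)\le\|z\|+2$.

For a subspace $V$ and $\lambda\in\{1,2^{-\ell},2^{-2\ell},\dots\}$, define

$$f_{V,\lambda}(z)=\min_{y\in V}\{f(z+y)+\lambda\|y\|\},\qquad \lambda'=2^\ell\lambda .$$

The function $f_{V,\lambda}$ is convex, 1-Lipschitz, and $\lambda$-Lipschitz along $V$.

We shall often use the following consequence of convexity. If $y^*$ minimizes a convex function $\phi$, with value $v>0$, and $v<t\le t'$, then

$$\{\phi\le t\}\supset y^*+\frac{t-v}{t'}\big(\{\phi\le t'\}-y^*\big).\tag{2.1}$$

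A *routine* is a finite sequence of queries. Each query is given a weight $w_t\ge0$ before its answer $h_t$ is known, and $\sum w_t\le1$. The *result* of the routine is the affine function $\sum w_th_t\le f$. A routine may call another routine with a *multiplier*, fixed before the call, that scales all its weights. A call with multiplier zero is a *trial*. Results are never stored in full.

An *elimination problem* consists of a subspace $U$, a base point $z$, numbers $b\ge0$, $\lambda<1$ and $\kappa_*\in[1,2n]$, a function $\phi$, and a source. The function $\phi:U\to\mathbb R$ is convex and 2-Lipschitz, with $\phi(y)\ge\max\{\theta,\lambda\|y\|\}$. The *source* provides, for each $y\in U$, a routine whose result $h$ satisfies

$$\begin{aligned}h(z+y')+b+\lambda\|y'\|&\le(\sigma-1)\phi(y')\quad\forall y'\in U,\\ h(z+y)+b+\lambda\|y\|&\ge\phi(y)/\kappa_*.\end{aligned}\tag{2.2}$$

Let $v=\phi(y^*)$ be the minimum of $\phi$. The *width* of a compact set in $U$ is the least length of its projections onto lines in $U$. We distinguish two kinds of problems.

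- The problem is *thick* if $2\le\dim U\le4m$, $v\le\|z\|+2$, and $\{\phi\le t\}$ has width at least $2\delta t/\lambda$ whenever $2v\le t\le8\sigma^2v$. Here $\delta=2^{-\ell}/(16\sigma^4n^2)$.
- The problem is *sharp* if $\phi$ is $2\lambda'$-Lipschitz and $\phi(y)\ge\lambda'\|y-y^*\|/D_0$ for all $y$. Here $D_0=72\sqrt n/\alpha^2$.

**Lemma 2.1.** (a) *For thick problems, and for sharp problems, there is an elimination routine. It calls the source with multipliers summing to at most one, and its result $\bar h$ satisfies*

$$\|\nabla_U\bar h\|\le2\lambda,\qquad \bar h(z)+b\ge(1-4\gamma)v/\kappa_*.$$

(b) *For problems with $\dim U=m$ and $v\le\|z\|+2$ there is a test that makes only trials. It accepts only thick problems. It accepts whenever $\{\phi\le t\}$ has width at least $2^{1-\ell}t/\lambda$ for some power of two $t\in[\theta,8(\|z\|+2)]$.*

(c) *These procedures call the source only at points with $\|y\|\le\mathrm{poly}\cdot(\|z\|+2+v)/\lambda$. Suppose that $v$ and the norms of all points involved are at most $2^{O(PL)}$. Then each procedure makes poly calls. If the whole computation makes $(nL)^{O(P)}$ queries, each procedure occupies, apart from its source,*

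$$O\big(m^2(\ell+\log nL)+n(\ell+P\log nL)+(m+P)L\big)\ \text{bits}.\tag{2.3}$$

This lemma is proved in Section 3. The subspaces to be eliminated are drawn from fixed lists, so that only an index has to be stored.

**Lemma 2.2.** *Let $\dim V>4m$. There is a list of $(nL)^{O(m)}$ pairs of subspaces $U_1\subset U_2\subset V$, of dimensions $m$ and $4m$, with the following property. For every $2m$-dimensional $W\subset V$, all but a fraction $4(nL)^{-m}$ of the pairs satisfy*

$$\|\Pi_Wu\|\ge\alpha\|u\|\quad(u\in U_1),\qquad \|\Pi_{U_2}w\|\ge\alpha\|w\|\quad(w\in W).\tag{2.4}$$

**Proof.** Let $\Pi$ be a uniformly random projection of rank $2j$ in $\mathbb R^d$, where $2j<d\le n$. For a unit vector $x$ and $a<1$, the probability that $\|\Pi x\|^2\le2aj/d$ is at most $(ea)^j$ [5, Lemma 2.2]. The unit sphere of a $j$-dimensional subspace has a $2\alpha$-net of at most $(3/2\alpha)^j$ points. Hence $\|\Pi x\|\ge2\alpha$ on that whole sphere, except with probability $(34\alpha n)^j\le(nL)^{-j}$.

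Taking $j=m$ and $j=2m$, a uniformly random pair satisfies (2.4) with $2\alpha$ in place of $\alpha$, except with probability $p=2(nL)^{-m}$. The projections $\Pi_W$ have an $\alpha/2$-net, in the operator norm, with $(nL)^{O(n^2)}$ elements. Draw $Cn^2p^{-1}\log nL$ independent pairs. By Chernoff's bound, with positive probability at most a fraction $2p$ of them fail at each element of the net. Passing from the net to an arbitrary $W$ replaces $2\alpha$ by $\alpha$. □

**Basic algorithm** CUT$(V,\lambda,z)$.

*Step 0.* If $\lambda=1$, query $z$ with weight one and return. Otherwise, if $\dim V\le4m$, put $U_2=V$ and go to Step 3.

*Step 1.* Draw $(U_1,U_2)$ at random from the list for $V$. Put $V_1=V\cap U_1^\perp$ and

$$\phi_1(u)=f_{V_1,\lambda}(z+u)+\lambda\|u\|,\qquad u\in U_1 .$$

Apply the test to $\phi_1$, with base point $z$, $b=0$ and source CUT$(V_1,\lambda,z+u)$.

*Step 2.* If the test accepts, run the thick elimination routine for $\phi_1$ and return.

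*Step 3.* Put $V_2=V\cap U_2^\perp$. For $u\in U_2$ and $w\in V_2$ put

$$\chi_u(w)=f_{V,\lambda'}(z+u+w)+\lambda\|u\|+\lambda\|w\|,\qquad \phi_2(u)=\min_w\chi_u(w).$$

Run the thick elimination routine for $\phi_2$, with base point $z$ and $b=0$. Its source at $u$ is the sharp elimination routine for $\chi_u$, with base point $z+u$, $b=\lambda\|u\|$ and source CUT$(V,\lambda',z+u+w)$. If $V_2=\{0\}$, its source at $u$ is simply CUT$(V,\lambda',z+u)$.

The method runs CUT$(\mathbb R^n,\lambda_0,0)$, where $\lambda_0$ is the largest power of $2^{-\ell}$ below $\theta/(2\kappa\sigma)$. It gives up if a loop or a stored number exceeds the size prescribed for it.

**Theorem 2.3.** *Let $1\le\kappa\le n$, $L\ge\log n$ and $1\le P\le c\sqrt n$. Under Condition* C, *the method solves* (P) *with probability at least $9/10$. It makes $(nL)^{O(P)}$ queries and uses*

$$O\Big(\frac{n^2L}{P^2}+\Big(\frac{n^2}P+nP^2\Big)\log nL\Big)\ \text{bits}.$$

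**Proof.** Give a call the *rank* $k=\lfloor\dim V/m\rfloor+\ell^{-1}\log(1/\lambda)$. The calls that it makes have rank $k-1$. The first call has rank $O(P)$, which is at most $n$. Put $\kappa_k=\kappa(1-8\gamma)^{-k}\le2\kappa$.

For a given call, let

$$\Phi(y)=f(z+y)+\lambda\|y\|\quad(y\in V),\qquad v=\min\Phi,\qquad K=\{\Phi\le2v\}.$$

By John's theorem there is a centered ellipsoid $E$ with $E\subset K-K\subset\sqrt n\,E$. If $\dim V>4m$, let $W$ be spanned by the $2m$ longest axes of $E$, and let $a$ be the shortest of these semi-axes. Call the pair drawn in Step 1 *good* if it satisfies (2.4) for this $W$.

Suppose that all pairs drawn are good and that the method has not stopped. We show by induction that the result of a call of rank $k$ satisfies

$$\|\nabla_Vh\|\le(2k+4)\lambda,\qquad h(z)\ge f_{V,\lambda}(z)/\kappa_k.\tag{2.5}$$

For $\lambda=1$ this is Condition C, because $f_{V,1}=f$. Observe also that $h\le f$ and the first inequality in (2.5) imply $h\le(2k+4)f_{V,\lambda}$. The induction hypothesis therefore gives (2.2) for $\phi_1$ and for every $\chi_u$, with $\kappa_*=\kappa_{k-1}$. The minima of $\phi_1$ and $\phi_2$ lie between $v$ and $f(z)$.

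Suppose first that the test accepts. Then $\phi_1$ is thick. The result of Step 2 has slope at most $2\lambda$ along $U_1$, and it inherits slope at most $(2k+2)\lambda$ along $V_1$. Lemma 2.1(a) gives (2.5).

Suppose next that the test rejects. We claim that every $\chi_u$ is sharp. Take a power of two $t\in[4v,8v)$. Since $\phi_1(\Pi_{U_1}y)\le\sqrt2\,\Phi(y)$, the set $\{\phi_1\le t\}$ contains $\Pi_{U_1}K$. By (2.4), its width is at least $\alpha a$. Rejection therefore implies

$$a<16v/(\alpha\lambda').\tag{2.6}$$

Now fix $u$, let $w^*$ minimize $\chi_u$, and put $t=\chi_u(w)\ge v$. With $y=u+w$ we have

$$\chi_u(w)\ge\min_{x\in V}\{\Phi(x)+(\lambda'-\lambda)\|x-y\|\}.$$

Thus $u+w$, and likewise $u+w^*$, is within $2t/\lambda'$ of $\{\Phi\le t\}$. By (2.1), differences of points of that set lie in $(2t/v)(K-K)$. Every point of $K-K$ is within $\sqrt n\,a$ of $W$. Hence (2.6) gives

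$$w-w^*=w_0+e,\qquad w_0\in W,\qquad \|e\|\le36\sqrt n\,t/(\alpha\lambda').$$

Since $\Pi_{U_2}(w-w^*)=0$, (2.4) gives $\alpha\|w_0\|\le\|e\|$. Therefore $\|w-w^*\|\le D_0t/\lambda'$. As $\chi_u$ is $2\lambda'$-Lipschitz, the claim follows.

Consequently, whenever Step 3 is reached, the source for $\phi_2$ returns an $h$ with

$$\|\nabla_{V_2}h\|\le2\lambda,\qquad h\le(\sigma-1)f_{V,\lambda'},\qquad h(z+u)+\lambda\|u\|\ge(1-4\gamma)\phi_2(u)/\kappa_{k-1}.$$

This includes the case $V_2=\{0\}$. These inequalities give (2.2) for $\phi_2$. Moreover, $\phi_2$ is $2\lambda'$-Lipschitz. If $t\ge2\min\phi_2$, then $\{\phi_2\le t\}$ contains a ball of radius $t/(4\lambda')$, so $\phi_2$ is thick. The result of Step 3 has slope at most $2\lambda$ along each of $U_2$ and $V_2$, and value at least $(1-4\gamma)^2v/\kappa_{k-1}$ at $z$. This proves (2.5).

If the first call were completed, its result would satisfy

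$$h(x^*)\ge\theta/(2\kappa)-\sigma\lambda_0>0 .$$

But $h$ is a nonnegative combination of minorants of $g$, so $h(x^*)\le0$. Hence the method stops earlier, at a solution of (P).

It remains to count. By Lemma 2.1(c), each level of the recursion multiplies $\|z\|+2$ by at most $2^{O(L)}$. Thus all points and all minimum values are at most $2^{O(PL)}$ in size. Each call makes poly calls, so the total number of calls and queries is at most $(nL)^{C_1P}$, with $C_1$ absolute.

In each call, $W$ is determined before the pair is drawn. All pairs are therefore good except with probability $4(nL)^{C_1P-m}$. This is below $1/10$, since $m\ge P/c^2$.

Finally, the base point of a call is recomputed from the data of the calls above it. Each of the $O(P)$ levels thus needs only the storage (2.3) and an index of $O(m\log nL)$ bits. Summing, and using $P^2\le n$, gives the stated bound. □

## 3. Procedures for eliminating variables

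In this section we prove Lemma 2.1. We fix an elimination problem and put $d=\dim U$.

We first explain how the result $h$ of a call to the source is read. Let $N=(nL)^{O(P)}$ bound the total number of queries, and put $\xi=\gamma/(4n)$. The weights are fixed before the answers arrive. The caller can therefore accumulate $h(z)$ and the coordinates of $\nabla_Uh$ in its own registers, one query at a time. Here it uses the weights of the called routine before they are scaled by the multiplier. It rounds each term to a multiple of $\xi\theta/N$ for the value, and of $\xi\lambda/(nN)$ for the slope. The total errors are at most $\xi\theta$ and $\xi\lambda$.

The value takes $O(PL)$ bits. If $d\le4m$, the slope takes $O(m(L+\log N))$ bits. In the sharp case $d$ may be large, and so may the partial sums. However, the final slope is at most $2\sigma\lambda'$ by (2.2). It therefore suffices to keep each coordinate modulo $8\sigma\lambda'$, which takes $O(n(\ell+\log N+\log n))$ bits in all.

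For a call at $y$, let $\psi$ be the affine function on $U$ obtained by adding $b+\lambda\langle q,\cdot\rangle$ to this reading of $h(z+\cdot)$. Here $q=y/\|y\|$, or $q=0$ if $y=0$. The reading error at any point $y'$ is at most $2\xi\phi(y')$. With $\kappa'=\kappa_*/(1-\gamma)\le\sigma$, we obtain

$$\psi\le\sigma\phi\ \text{ on }U,\qquad \psi(y)\ge\phi(y)/\kappa'\ge\phi(y)/\sigma.\tag{3.1}$$

The elimination routine first finds suitable coordinates, using trials only. A *frame* is a point $y^0\in U$, a linear map $A$ of $U$, and a number $H>0$ such that

$$\phi(y^0+Ay)\le H\quad(\|y\|\le1),\qquad \phi(y^0+Ay)\ge\frac HD\max\{1,\|y\|\}\quad(y\in U),\tag{3.2}$$

and the least singular value of $A$ is at least $2^{-\ell}H/(D\lambda)$. Here $D=\mathrm{poly}$ is fixed in advance.

For small $d$ we use the following shallow-cut method. It has parameters $t>0$ and $\delta'\in\{2^{-\ell},\delta\}$. Let $\mathbb B$ denote the unit ball of $U$.

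**Algorithm 3.1.**

*Step 0.* Put $E=(t/\lambda)\mathbb B$.

*Step 1.* Write $E=y^0+A\mathbb B$. Make trials at the $2d$ points $y^0\pm Ae_i/(2d)$. If some $\psi$ exceeds $\sigma t$ at its trial point, go to Step 2 with this $\psi$. If none does, report success.

*Step 2.* Let $E'$ be the ellipsoid of least volume containing $E\cap\{\psi\le\sigma t\}\cap(t/\lambda)\mathbb B$. If this set has empty interior, or $E'$ has a semi-axis below $\delta't/\lambda$, report failure. Otherwise enlarge $E'$ slightly, round it, call it $E$, and return to Step 1.

We recall two facts [9, Chapter 3]. The part of the unit ball where $y_1\le1/(2d)$ lies in an ellipsoid of relative volume at most $1-c_0/d$, with $c_0>0$ absolute. The least ellipsoid containing a convex body, shrunk by the factor $d$ about its center, lies in the body.

By the second fact, the semi-axes of $E'$ lie between $\delta't/\lambda$ and $dt/\lambda$. We can therefore enlarge $E'$ by a factor at most $1+c_0/(4d^2)$ to an ellipsoid whose center and matrix have $O(\log(d/\delta'))$ bits per entry, in units of $t/\lambda$. By the first fact, each pass then reduces the volume by a factor $1-\Omega(1/d)$. The algorithm ends after poly trials and stores $O(m^2(\ell+\log nL))$ bits.

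By (3.1), every $E$ contains $\{\phi\le t\}$. Hence:

(i) The algorithm succeeds if $\{\phi\le t\}$ has width at least $2\delta't/\lambda$.

(ii) On success, $\{\phi\le t\}\subset y^0+A\mathbb B$, the least singular value of $A$ is at least $\delta't/\lambda$, and $\phi\le\sigma^2t$ on $y^0+A\mathbb B/(2d^{3/2})$.

**Lemma 3.2.** *The test of Lemma* 2.1(b) *exists. For a thick or a sharp problem, a frame can be found by trials within the bounds of Lemma* 2.1(c).

**Proof.** *The test.* Run Algorithm 3.1 with $\delta'=2^{-\ell}$ for the $O(PL)$ powers of two $t\in[\theta,8(\|z\|+2)]$. Accept if some run succeeds. The stated condition for acceptance follows from (i).

Suppose that the run at $t$ succeeds. By (ii), $v\le\sigma^2t$, and $\{\phi\le\sigma^2t\}$ has width at least $2^{-\ell}t/(d^{3/2}\lambda)$. Let $2v\le t'\le8\sigma^2v$. If $t'\ge\sigma^2t$, use $t\ge t'/(8\sigma^4)$. Otherwise use (2.1), whose factor is at least $t'/(2\sigma^2t)$. In both cases $\{\phi\le t'\}$ has width at least $2\delta t'/\lambda$, so the problem is thick.

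*Thick problems.* Use $\delta'=\delta$, and let $t_1$ be the least power of two in the same range whose run succeeds. By (i) and (ii), $v/\sigma^2\le t_1<4v$. The run with $t=2\sigma^2t_1\in[2v,8\sigma^2v]$ therefore succeeds.

Divide its matrix by $2d^{3/2}$, and put $H=\sigma^2t\le8\sigma^4v$. In the coordinates of this frame, $\phi\le H$ on the unit ball, and $\{\phi\le2v\}$ lies in the ball of radius $2d^{3/2}$. Convexity along the segment from the minimizer gives $\phi(y^0+Ay)\ge v\|y\|/(6d^{3/2})$. Together with (ii), this proves that we have a frame.

*Sharp problems.* Start at $y=0$. Make a trial at $y$, put $p=\psi(y)$, and move to

$$y^+=y-\frac{p}{8\sigma^2\lambda'^2}\nabla\psi .$$

By (3.1), $\|\nabla\psi\|\le2\sigma\lambda'$. Suppose that $\phi(y)\ge2\sigma^2v$. Then $\|y-y^*\|\ge v/\lambda'$ and $\langle\nabla\psi,y-y^*\rangle\ge p-\sigma v\ge p/2$. Hence

$$\|y^+-y^*\|^2\le\|y-y^*\|^2-\frac{p^2}{16\sigma^2\lambda'^2}\le\Big(1-\frac1{16\sigma^4D_0^2}\Big)\|y-y^*\|^2 .$$

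Rounding $y^+$ to within $v/(64\sigma^4D_0^2\lambda')$ preserves a contraction factor $1-1/\mathrm{poly}$. Initially $\|y^*\|\le2^\ell v/\lambda'$. Thus within poly steps some iterate has $\phi(y)<2\sigma^2v$, and until then $\|y\|\le2v/\lambda$.

The first value $p_0$ satisfies $v/\sigma\le p_0\le2^{\ell+2}\sigma v$. We may therefore use a grid determined by $p_0$, with $O(\ell+\log nL)$ bits per coordinate. We stop early if $\|y\|$ exceeds $2\sigma p_0/\lambda$.

Round the values $p$ up to powers of two, and let $y^0$ be an iterate with the least rounded value $\bar p$. Put $H=2\sigma\bar p$ and $A=(H/4\lambda')I$. Then $\phi(y^0)\le H/2$ and $H\le8\sigma^4v$. The Lipschitz bound gives the first part of (3.2). Sharpness gives

$$\|Ay\|\le D_0\big(\phi(y^0+Ay)+H\big)/\lambda',$$

and hence the second part. □

We now assign the weights. The difficulty is that a cut may be very steep, while its multiplier must be chosen before it is seen. A search along a ray predicts the steepness.

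We work in the coordinates of a frame and divide $\phi$ and $\psi$ by $H$. Then $\phi\le1$ on the unit ball and $\phi(y)\ge\max\{1,\|y\|\}/D$. Since the original function is at least $\lambda\|\cdot\|$, (3.2) gives $\|y^0\|,\|A\|\le H/\lambda$. Consequently $\phi(y)\le1+2\|y\|/\lambda$ in the new coordinates.

Put $\Gamma=4\sigma^3$ and $Y=D\sigma\Gamma+1$. Choose an integer $J=O(L)$ with $2^J\ge4\sigma(1+8Y/\lambda)$, and set

$$\tau=\frac{\gamma}{8D\sigma^2J},\qquad G=\frac{2\sigma^2\Gamma}\tau,\qquad \eta=\frac\gamma{400D\sigma^2G^2},$$

$$T=\Big\lceil\frac{32D\sigma Y^2}{\gamma\eta}\Big\rceil,\qquad \zeta=\frac{2^{-\ell}\gamma}{400D^2\sigma^2Y},\qquad I=\lceil\log(1/\zeta)\rceil .$$

**Algorithm 3.3.**

*Step 0.* Put $y=0$ and begin stage $i=1$.

*Step 1.* For $j=0,1,\dots$ make a trial at $y_j=(1+j\tau)y$. Let $\Gamma_j$ be the least of $\Gamma,2\Gamma,4\Gamma,\dots$ that is at least the value $\psi(y_j)$ obtained. Take the first $j$ with $\Gamma_{j+1}\le\Gamma_j$, and put $w=\Gamma/\Gamma_j$.

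*Step 2.* Call the source at $y_j$ with multiplier $2^{-i}w/T$, and let $\psi$ be the new reading. Round $w\nabla\psi$ to a grid vector $a$, with error at most $\zeta$. Replace $y$ by $y-\eta a$.

*Step 3.* If the sum of the numbers $w$ in this stage is at most $T-1$, return to Step 1. Otherwise stop if $i=I$. If $i<I$, double $y$, begin stage $i+1$, and return to Step 1.

**Lemma 3.4.** *Algorithm* 3.3 *makes poly calls, and its multipliers sum to at most one. Let $\bar\psi$ be the sum of the readings in Step* 2, *weighted by their multipliers. In the coordinates of the frame,*

$$\|\nabla\bar\psi\|\le8\sigma\zeta,\qquad \bar\psi(0)\ge(1-\gamma)\min\phi/\kappa'.$$

**Proof.** We show inductively that $\|y\|\le2Y$ throughout, and that $\|y\|\le Y$ at the end of each stage.

Consider one step with $\|y\|\le2Y$. The numbers $\Gamma_j$ at least double until the search ends, so it ends with $j<J$. We have $\phi(y_{j+1})\le\sigma\Gamma_j$. Also $y_j=(1-\mu)y_{j+1}$ for some $\mu\in[\tau/2,1]$. By convexity, $\phi\le\sigma\Gamma_j$ on the ball of radius $\mu$ about $y_j$. The reading $\psi$ in Step 2 is positive at $y_j$ and at most $\sigma^2\Gamma_j$ on this ball. Hence $\|w\nabla\psi\|\le G$ and $\|a\|\le2G$.

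Call the step *heavy* if $\Gamma_j>\Gamma$, and *light* otherwise. In a heavy step $\phi(y_j)\ge\Gamma_j/(2\sigma)$, so

$$\langle\nabla\psi,y_j\rangle=\psi(y_j)-\psi(0)\ge\frac{\Gamma_j}{2\sigma^2}-\sigma\ge\frac{\Gamma_j}{4\sigma^2}.$$

It follows that $\langle w\nabla\psi,y\rangle\ge\sigma/2$ and $\langle a,y\rangle\ge1$. Thus $\|y\|^2$ decreases by at least $\eta$.

In a light step $j=0$, $w=1$ and $\phi(y)\le\sigma\Gamma$, so $\|y\|\le Y-1$. Moreover $\langle\nabla\psi,y\rangle\ge-\sigma$. After the step $\|y\|\le Y$, and $\|y\|^2$ has increased by at most $5\eta\sigma$.

A stage has at least $T>4Y^2/\eta$ steps, so it contains a light step. From then on $\|y\|\le Y$ in that stage, which completes the induction. A stage has at most $T$ light steps. The changes in $\|y\|^2$ then show that it has at most $7\sigma T$ steps in all. Its numbers $w$ sum to at most $T$. This proves the first two assertions.

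Summing the identity $\|y-\eta a\|^2=\|y\|^2-2\eta\langle a,y\rangle+\eta^2\|a\|^2$ over a stage gives

$$\sum w\langle\nabla\psi,y\rangle\le\Delta:=2Y^2/\eta+14\eta\sigma G^2T+14\sigma TY\zeta .$$

The heavy terms of this sum are positive and total at most $\Delta+\sigma T$. Only in those terms can $y_j$ differ from $y$. Therefore

$$\sum w\psi(0)=\sum w\psi(y_j)-\sum w\langle\nabla\psi,y_j\rangle\ge(T-1)\frac{\min\phi}{\kappa'}-2\Delta-J\tau\sigma T .$$

Since $\min\phi/\kappa'\ge1/(D\sigma)$, our parameters make the right side at least $(1-\gamma/2)T\min\phi/\kappa'$. Multiplying by $2^{-i}/T$ and summing over the stages gives the bound on $\bar\psi(0)$.

Finally, because $y$ is doubled between stages, the sum of $2^{-i}a/T$ over all steps telescopes. It equals $-2^{-I}y/(\eta T)$, with $y$ the final point, and so has norm at most $\zeta$. It differs from $\nabla\bar\psi$ by at most $7\sigma\zeta$. □

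**Proof of Lemma 2.1.** The elimination routine finds a frame and runs Algorithm 3.3. In the original coordinates, Lemma 3.4 gives

$$\|\nabla\bar\psi\|\le8\sigma\zeta2^\ell D\lambda\le\frac{\gamma\lambda}{D\sigma},\qquad \bar\psi(y^0)\ge(1-\gamma)\frac v{\kappa'}.$$

Since $\|y^0\|\le H/\lambda\le Dv/\lambda$, we get $\bar\psi(0)\ge(1-2\gamma)v/\kappa'$. Removing the terms $\lambda\langle q,\cdot\rangle$ and the reading errors yields

$$\|\nabla_U\bar h\|\le(1+\gamma+\xi)\lambda\le2\lambda,\qquad \bar h(z)+b\ge\bar\psi(0)-\xi\theta\ge(1-4\gamma)v/\kappa_*.$$

This is (a), and (b) is in Lemma 3.2.

Algorithm 3.3 calls the source at points of norm at most $(1+4Y)H/\lambda$. It stores $y$ with $O(\ell+\log nL)$ bits per coordinate, and a bounded number of scalars with $O(PL)$ bits each. Adding the frame and the registers gives (c). □

## 4. Lower bound

In this section $0<\beta<1$ and $\Lambda=\log(n/\beta)$. We assume

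$$C\log n\le P\le c\sqrt n,\qquad L\ge CP\Lambda\log n,\qquad M\le\frac{cn^2L}{P^2\log P},\tag{4.1}$$

where $P$ is an integer, $c$ is small and $C$ is large. We redefine the parameters as

$$m=\Big\lfloor\frac n{16P}\Big\rfloor,\quad \ell=\Big\lfloor\frac L{2P}\Big\rfloor,\quad q=\lceil\log P\rceil+2,\quad \rho=4q,\quad T=\lfloor2^{P/10}\rfloor .$$

Let $k$ be the largest power of two not exceeding $m/(4\rho)$. Note that $m\ge P$, and that $\ell$ exceeds a large multiple of $\rho\Lambda$.

Consider an $M$-bit method with at most $T$ queries. We let it know the time, and we fix all its coin tosses in advance.

Let $A_1,\dots,A_P$ be independent $m\times(n+1)$ matrices with independent standard normal entries. Write $\hat x=(1,x)$ and put

$$g(x)=\max_p\eta_p\|A_p\hat x\|,\qquad \eta_p=2^{-(p-1)\ell}/(3\sqrt n).$$

We call $p$ a *layer*. The singular values of a standard normal $a\times b$ matrix, $a\le b$, lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ [6, Theorem II.13]. Since $Pm\le n/16$, it follows that with probability at least $0.9$ all $\|A_p\|\le3\sqrt n$ and the system $A_1\hat x=\dots=A_P\hat x=0$ has a solution with $\|x\|\le1$. We then call the matrices *admissible*. In that case $g$ is an instance of (P).

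Let $\mathcal N$ be an $\omega$-net of the unit sphere of $\mathbb R^m$, with $\omega=\beta/(64\sqrt m)$ and $\log|\mathcal N|=O(m\Lambda)$. For each layer, the answering rule keeps a list of at most $k$ vectors of $\mathcal N$. The lists are initially empty, and $F_p$ denotes the span of list $p$. A query $x$ is answered as follows, with ties broken by a fixed rule.

*Step 1.* If $\max_p\eta_p\|\Pi_{F_p}A_p\hat x\|\ge(1-\beta)g(x)$, take a maximizing layer $p$, and let $\nu$ be the normalization of $\Pi_{F_p}A_p\hat x$. If that vector is zero, take $\nu=0$.

*Step 2.* Otherwise take the least $p$ with $\eta_p\|A_p\hat x\|=g(x)$, and take $\nu\in\mathcal N$ within $\omega$ of $e=A_p\hat x/\|A_p\hat x\|$. If list $p$ is full, empty it. Append $\nu$ to list $p$. We call this an *event* of layer $p$.

*Step 3.* Answer $h(x')=\eta_p\langle\nu,A_p\hat x'\rangle$.

These answers satisfy Condition C. The events of a layer between two consecutive emptyings of its list form a *block*. If $k'\le k$, then among any $2k'$ consecutive events of a layer there are $k'$ in one block. To an event of layer $p$ we attach the vector $y=\eta_p\hat x/h(x)$.

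**Lemma 4.1.** *Suppose that the matrices are admissible. Let the columns of $Y$ be the vectors attached to $k'$ events of layer $p$ in one block. Let $Z$ consist of the first $j=\lceil k'/2\rceil$ left singular vectors of $Y$. Then $\|A_iZ\|\le2^{-\ell/2}$ for all $i<p$.*

**Proof.** At an event $\|\Pi_{F_p}e\|<1-\beta$, so $\nu$ is at distance at least $\sqrt\beta/2$ from $F_p$. The $k'$ singular values of the matrix of these unit vectors $\nu$ therefore have product at least $(\sqrt\beta/2)^{k'}$. Their squares sum to $k'$, so the largest $j-1$ have product at most $2^{k'/2}$. Hence the $j$th is at least $\beta/8$.

Since $A_py=e/\langle\nu,e\rangle$ is within $3\omega$ of $\nu$, the $j$th singular value of $A_pY$ is at least $\beta/16$. That of $Y$ is thus at least $\beta/(48\sqrt n)$.

On the other hand, $\eta_i\|A_i\hat x\|\le g(x)\le2h(x)$ gives $\|A_iy\|\le2^{1-\ell}$. Therefore

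$$\|A_iZ\|\le\sqrt{k'}\,2^{1-\ell}\cdot48\sqrt n/\beta\le2^{-\ell/2}.\qquad\square$$

A *configuration* consists of a time, a state of the method, and the $P$ lists. Together with the matrices, it determines the rest of the run. Layer $i$ is *$k'$-free* at a configuration if, in the run started there, some layer $p>i$ has $2k'$ events before layer $i$ has $\rho k'$ events.

**Lemma 4.2.** *Fix a configuration, $1\le k'\le k$ and $B\ge1$. The probability that the matrices are admissible and at least $B$ layers are $k'$-free is at most $2^{-Bmk'\ell/16}$.*

**Proof.** For each of $B$ free layers $i$, record the following:

- the index $i$;
- the times of $k'$ of the witnessing events that lie in one block, the last of these times being $\tau_i$;
- the times and net vectors of the fewer than $\rho k'$ events of layer $i$ up to time $\tau_i$.

Since $\log T\le m$, the number of possible records is $2^{O(B\rho k'm\Lambda)}\le2^{Bmk'\ell/16}$.

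Fix a record, and order its layers by $\tau_i$. Let $\Pi_i$ project onto the span of the initial list of layer $i$ and its recorded vectors. Its rank is at most $k+\rho k\le m/2$. The *hidden parts* $(I-\Pi_i)A_i$ are independent of each other and of the remaining parts of the matrices.

Fix a recorded layer $i$. Call this layer and those after it in the order *masked*. If the record is correct, the run up to time $\tau_i$ can be reproduced without the hidden parts of the masked layers. Indeed, perform the events of masked layers as recorded. At all other times apply the answering rule, with $g(x)$ replaced by the maximum over the unmasked layers, or by zero if there are none. If the true run has no event, lowering $g(x)$ creates none. If it has an event of an unmasked layer, that layer attains $g(x)$, so the same event occurs. For a masked layer $p$, Steps 1 and 3 use only $\Pi_pA_p$.

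Let $Z_i$ be the matrix of Lemma 4.1 computed from this reproduced run, or any matrix of the same size with orthonormal columns if the run does not fit the record. It does not depend on the hidden parts of the masked layers. Conditionally on all other data, $(I-\Pi_i)A_iZ_i$ therefore has, in a suitable orthonormal basis, at least $mk'/4$ independent standard normal entries. Its norm is at most $2^{-\ell/2}$ with probability at most $2^{-mk'\ell/8}$.

By Lemma 4.1, a correct record with admissible matrices requires this inequality for all $B$ layers. Conditioning successively in their order, this has probability at most $2^{-Bmk'\ell/8}$. Summing over the records proves the lemma. □

The next lemma is deterministic. Call a time interval of the run *$p$-rich* if it contains at least $\rho k$ events of layer $p$.

**Lemma 4.3.** *Suppose that, at every time in a $p$-rich interval, at most $B$ layers below $p$ are $k$-free. Then the interval has length at least $2^{(p-2B-1)/2}$.*

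**Proof.** We use induction on $p$, and may assume $p>2B+1$. Divide the interval into $2q$ consecutive segments, each with at least $2k$ events of layer $p$. Let $S_1,\dots,S_q$ be the first $q$ of them.

Let $p-d_j$ be the highest layer below $p$ that fails to be $k$-free at some time in $S_1\cup\dots\cup S_j$. Then $B+1\ge d_1\ge\dots\ge d_q\ge1$. Since $2^{q-1}>P$, there is a $j<q$ with $d_{j+1}\ge d_j/2$.

Put $i=p-d_j$, and choose a time in $S_1\cup\dots\cup S_j$ at which layer $i$ is not $k$-free. The interval from that time to the end of $S_{j+1}$ contains $2k$ events of layer $p$, so it is $i$-rich. Throughout it, the $d_{j+1}-1$ layers immediately below $p$ are $k$-free, and they all lie above $i$. Thus at most $B'=B-d_{j+1}+1$ layers below $i$ are $k$-free at any time in it. Moreover,

$$i-2B'=p-2B-2+(2d_{j+1}-d_j)\ge p-2B-2 .$$

By induction, this interval has length at least $2^{(p-2B-3)/2}$. The last $q$ segments contain another interval with the same lower bound, disjoint from the first. □

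**Theorem 4.4.** *Let $0<\beta<1$ and assume* (4.1). *For every randomized $M$-bit method making at most $2^{P/10}$ queries, there are an instance of* (P) *and a deterministic answering rule satisfying Condition* C *on which the method succeeds with probability less than $1/2$.*

**Proof.** Fix the coin tosses. We show that the probability of admissible matrices together with success is at most $0.1$. Averaging over the coin tosses then gives the theorem, since the matrices are admissible with probability at least $0.9$. We exclude three possibilities, each of probability less than $0.03$.

First, the number of configurations is at most $T2^M(|\mathcal N|+1)^{Pk}$. Since $Pmk\ell$ is at least a constant multiple of $n^2L/(P^2\log P)$, (4.1) bounds this number by $2^{Pmk\ell/256}$. By Lemma 4.2, we may assume that at every configuration at most $P/8$ layers are $k$-free.

Second, by Lemma 4.2 with $B=1$, we may assume that at the initial configuration no layer is $k'$-free for any $k'\le k$.

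Third, a successful output $x$ has $\|A_P\hat x\|\le2^{-\ell}$, while $\|\hat x\|\ge1$. Suppose that layer $P$ has at most one event. Record that event, and reproduce the run as in Lemma 4.2, with only layer $P$ masked. The output is then independent of $m-1$ standard normal rows of $A_P$, in a suitable basis. The probability of success in this case is at most $(T|\mathcal N|+1)2^{-(m-1)\ell}$. We may thus assume that a successful run has at least two events of layer $P$.

Now consider a successful run. If layer $p$ has $2k'$ events, with $k'\le k$, the second assumption gives layer $p-1$ at least $\rho k'\ge4k'$ events. Repeating this from $p=P$ and $k'=1$, the whole run is $p$-rich for $p=P-\log k-1\ge P/2$. By the first assumption and Lemma 4.3, its length is at least $2^{P/8-1/2}>T$. This is a contradiction. □

Let $Q(n,L,s)$ be the least number of queries with which some $snL$-bit method solves every instance of (P), under Condition C, with probability at least $2/3$.

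**Corollary 4.5.** *Fix $0<\beta<1$ and $a>1$. There are absolute constants $c,C>0$ such that, for all sufficiently large $n$, if*

$$C\le s\le\frac{cn}{\log^3n},\qquad \max\Big\{\frac n{s^2},\sqrt{\frac ns}\Big\}\log^2n\le L\le n^a,$$

*then*

$$c\sqrt{\frac n{s\log n}}\le\log Q(n,L,s)\le Ca\sqrt{\frac ns}\,\log n .$$

**Proof.** For the upper bound, apply Theorem 2.3 with $P=\lceil C'\sqrt{n/s}\rceil$ and $C'$ large. The first storage term is at most $snL/2$. The other two are $o(snL)$, by the lower bound on $L$.

For the lower bound, apply Theorem 4.4 with $P=\lfloor c'\sqrt{n/(s\log n)}\rfloor$ and $c'$ small. Since $\Lambda\le2\log n$ for large $n$, (4.1) holds with $M=snL$. □

At lower accuracy, $C\log^3n\le L\le\sqrt{n/s}$, Theorem 4.4 with $P$ a small multiple of $L/\log^2n$ gives $\log Q\ge cL/\log^2n$. The subgradient method gives $\log Q=O(L)$. In that range, retained cuts therefore improve the exponent by at most a factor $O(\log^2n)$. For $L\le n^{O(1)}$, the main range left open by these results is $s<n^{1/3}$ with $L$ between about $\sqrt{n/s}$ and $n/s^2$.
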